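# A Short Proof of Convergence and Mixing Bounds for Discrete Hit-and-Run over Subsets of Integer Hyper-rectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete Hit-and-Run (DHR) is a Markov chain for sampling from a strictly positive distribution π on an arbitrary subset S of a bounded integer hyper-rectangle. Baumert, Ghate, Kiatsupaibul, Shen, Smith and Zabinsky proved that DHR converges to π, and bounded its mixing time by canonical paths. We derive both results from one identity, which writes the probability of proposing y from x as a sum over lattice paths from x to y. Reversing the paths shows that the proposal is symmetric, and convergence follows. Keeping a single path gives the estimate behind the mixing bounds. The proofs are self-contained. The mixing bounds hold without making the chain lazy, and their leading factor is linear, rather than quadratic, in max π / min π.

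## 1 Introduction

Let H be a bounded hyper-rectangle in $\mathbb Z^n$, let $S\subseteq H$, and let $\pi>0$ be a probability distribution on S. The problem is to draw a point whose law is close to π, given one point of S, a membership test, and a routine that evaluates π up to a constant. It arises, for instance, when simulated annealing is applied to a black-box discrete model. Since S need not be connected, moves between neighboring feasible points do not suffice.

In continuous space, Smith's Hit-and-Run algorithm [10] crosses gaps in the feasible region by choosing the next point on a random line. Baumert et al. [2] obtained Discrete Hit-and-Run (DHR) by replacing the line with a pair of random walks, called a Biwalk. Their main theorem states that DHR converges to π for every S, every π and every initial point [2, Theorem 2.3]. They also bound the mixing time [2, Theorems 4.1 and 5.1]. Mete et al. [7] later studied variants in which the Biwalk follows a fixed pattern. Andersen and Diaconis [1] treat hit-and-run algorithms in general as auxiliary variable methods, but applying that viewpoint to DHR still requires an analysis of the Biwalk.

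The only proofs of the DHR theorems that we know are those in [2], where the Biwalk is analyzed in three separate arguments. Symmetry of the proposal is proved by computing the probability of each complete Biwalk from boundary to boundary, showing that it does not depend on the starting position, and counting repeated visits. A separate conditioning argument bounds the proposal probabilities from below. The expected length of a walk is bounded by a comparison with n gambler's ruin games.

We condition only on the part of the Biwalk that joins the current point to the candidate. What remains is one independent walk from each of these two points, a description in which the two points play the same role. The resulting identity (Lemma 2.2) replaces the first two arguments, and the law of the complete Biwalk is never computed. A standard martingale replaces the third.

The closest earlier argument is the proof of [2, Proposition 2.5], which conditions on one shortest path and applies Jensen's inequality. Our observation is that this conditioning, carried out over all paths, is exact and symmetric. The remaining tools are classical: path reversal and the quadratic martingale [5], Doeblin's contraction argument [6], canonical paths [3, 9], and the perturbation argument of Holley and Stroock [4]. To remove laziness we also use an argument of Rudolf and Ullrich [8]. Each is written out where it is needed, and no result of [2] is assumed.

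Section 2 defines DHR and contains the entire proof of convergence. Section 3 recalls mixing times and canonical paths. Sections 4 and 5 treat uniform and arbitrary targets, and Section 6 concludes. The theorems carry the same numbers as their counterparts in [2].

## 2 Discrete Hit-and-Run and Its Limiting Distribution

Let H be a product of n integer intervals, each with at most L points. We assume $|S|\ge2$, since otherwise there is nothing to prove.

A *walk from* $x\in H$ is a simple random walk $X_0=x,X_1,\dots$ on $\mathbb Z^n$, stopped at the first time $T_x$ at which it lies outside H. This time is almost surely finite, because L consecutive steps in one direction leave H.

**Discrete Hit-and-Run (DHR) Algorithm [2].** From the current state $x\in S$:

1. Run two independent walks from x. Form a *list* with one entry for the common starting point and one entry for each position of each walk strictly between its start and its exit.
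2. The entries that lie in S form the *segment*, in which repeated visits are separate entries. Select one of these entries uniformly. Its location y is the *candidate*.
3. Move to y with probability $\min\{1,\pi(y)/\pi(x)\}$, and otherwise stay at x.

Let $q_{xy}$ be the probability that the candidate is y. Write $Q=(q_{xy})$, and let $P=(p_{xy})$ be the transition matrix of DHR.

**Theorem 2.1.** *For all $x,y\in S$, we have $q_{xy}=q_{yx}>0$.*

We first fix some notation. Write $\omega:x\to y$ if $\omega=(\omega_0,\dots,\omega_k)$ is a nearest neighbor path in H from x to y, with repeated points allowed. Put
$$|\omega|=k,\qquad s(\omega)=\#\{j:\omega_j\in S\},$$
and let $c(\omega)=2$ if $k\ge1$ and $c(\omega)=1$ if $k=0$. For a walk from x, let
$$V_x=\#\{j:\ 0<j<T_x,\ X_j\in S\},$$
and let $V'_y$ be the same count for an independent walk from y.

**Lemma 2.2.** *For all $x,y\in S$,*
$$q_{xy}=\sum_{\omega:x\to y}\frac{c(\omega)}{(2n)^{|\omega|}}\;\mathbb E\left[\frac1{V_x+s(\omega)+V'_y}\right].\tag{1}$$

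*Proof.* Split the event that the candidate is y according to the path ω that leads from the starting entry to the selected entry and, if $|\omega|\ge1$, according to which of the two walks traced it. This gives $c(\omega)$ disjoint cases for each ω.

A given walk begins with ω with probability $(2n)^{-|\omega|}$. Conditionally on this, its continuation is a walk from y, independent of the other walk from x. The size of the segment is then distributed as $V_x+s(\omega)+V'_y$, and the entry at the end of ω is selected with probability equal to the reciprocal of that size. □

*Proof of Theorem 2.1.* Reversal is a bijection from the paths $x\to y$ to the paths $y\to x$, and it preserves each term of (1). The terms are positive, and there is at least one because H is connected. □

This yields the main theorem, with a geometric rate that does not depend on π.

**Theorem 2.3.** *For every $S\subseteq H$ and every distribution $\pi>0$ on S, DHR is irreducible, aperiodic and reversible with respect to π, and it converges to π from every initial state. More precisely, with $\delta=\min_{x,y\in S}q_{xy}>0$,*
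$$\frac12\sum_{y\in S}|P^k(x,y)-\pi(y)|\le(1-\delta)^k\qquad(x\in S,\ k\ge0).$$

*Proof.* Step 3 gives
$$\pi(x)p_{xy}\ge q_{xy}\min\{\pi(x),\pi(y)\},\quad\text{with equality if }x\ne y.\tag{2}$$
By Theorem 2.1, P is therefore reversible with respect to π, so $\pi P=\pi$. Also $p_{xy}\ge\delta\pi(y)>0$ for all x and y, so P is irreducible and aperiodic.

The matrix $K=(p_{xy}-\delta\pi(y))$ is nonnegative with row sums $1-\delta$. If the entries of a row vector ν sum to zero, then $\nu P=\nu K$, and hence $\|\nu P\|_1\le(1-\delta)\|\nu\|_1$. Apply this to $\nu=P^j(x,\cdot)-\pi$ for $j=0,\dots,k-1$. □

For finite-time bounds we need the size of one term of (1).

**Proposition 2.4.** *For every $x\in H$, we have $\mathbb E\,T_x\le n(L+1)^2/4$.*

*Proof.* Let z be the center of H. The steps have mean zero and length one, so $\|X_j-z\|_2^2-j$ is a martingale. Up to and including time $T_x$, each coordinate of $X_j-z$ has absolute value at most $(L+1)/2$. Stopping at $\min\{T_x,k\}$ gives $\mathbb E\min\{T_x,k\}\le n(L+1)^2/4$. Let $k\to\infty$. □

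**Proposition 2.5.** *If $x,y\in S$ are at $\ell_1$ distance d, then*
$$q_{xy}\ge\frac1{(2n)^{d+1}L^2}.$$

*Proof.* Keep one shortest path ω in (1). It has $|\omega|=d\le n(L-1)$ and $s(\omega)\le d+1$. Since $V_x\le T_x-1$, and likewise for $V'_y$,
$$\mathbb E[V_x+s(\omega)+V'_y]\le n(L-1)+\tfrac12n(L+1)^2\le2nL^2.$$
The last inequality is equivalent to $(3L-1)(L-1)\ge0$. Now apply Jensen's inequality, $\mathbb E[1/N]\ge1/\mathbb E N$. □

## 3 Review of Mixing Times and Canonical Paths

Let M be a transition matrix on S that is reversible with respect to π. Its variation distance from π after k steps from x is
$$\Delta_x(k)=\max_{A\subseteq S}|M^k(x,A)-\pi(A)|.$$
The *mixing time* $\tau_x(\epsilon)$ is the least integer $k\ge0$ such that $\Delta_x(k')\le\epsilon$ for all $k'\ge k$.

The matrix M is self-adjoint for the inner product $\langle f,g\rangle=\sum_x\pi(x)f(x)g(x)$, whose norm we denote by $\|\cdot\|$. It preserves the space of *centered* functions, those with $\langle f,1\rangle=0$. Its Dirichlet form is
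$$\mathcal E_M(f)=\langle f,f-Mf\rangle=\frac12\sum_{u,v}\pi(u)M(u,v)\,(f(u)-f(v))^2.$$
The *lazy version* $(\mathrm{Id}+M)/2$ has nonnegative eigenvalues and Dirichlet form $\mathcal E_M/2$.

The following estimate is standard [3, 9]. We state it for every ε for which the right side is nonnegative.

**Proposition 3.1.** *Suppose that M has nonnegative eigenvalues and that $\|f\|^2\le R\,\mathcal E_M(f)$ for all centered f. Then, for $x\in S$ and $0<\epsilon\le1/\pi(x)$,*
$$\tau_x(\epsilon)\le R\log\frac1{\pi(x)\epsilon}.$$

*Proof.* The eigenvalues of M on centered functions lie in $[0,1-1/R]$, so in particular $R\ge1$. For $A\subseteq S$, the function $f_A=\mathbf 1_A-\pi(A)$ is centered and has norm at most 1/2. Therefore
$$\pi(x)\,|M^k(x,A)-\pi(A)|=|\langle f_{\{x\}},M^kf_A\rangle|\le\tfrac14e^{-k/R}.$$
If $k\ge\lfloor R\log(1/(\pi(x)\epsilon))\rfloor$, the right side is at most $\frac14e^{1/R}\pi(x)\epsilon\le\pi(x)\epsilon$. □

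A *prescription of canonical paths* Γ assigns to each ordered pair of distinct points $x,y\in S$ a sequence $\gamma_{xy}$ of distinct points of S leading from x to y. Its *edges* are the ordered pairs of consecutive points, and $|\gamma_{xy}|$ is their number. Consecutive points need not be lattice neighbors. Define
$$\rho=\max_{u\ne v}\ \frac1{|S|\,q_{uv}}\sum_{\gamma_{xy}\ni(u,v)}|\gamma_{xy}|.$$
Let ℓ be the largest number of edges in a path, b the largest number of paths through one edge, and I the largest $\ell_1$ length of an edge that is used. Proposition 2.5 gives
$$\rho\le\frac{(2n)^{I+1}L^2\,\ell\,b}{|S|}.\tag{3}$$

In [2], the numbers $\rho,\ell,b,I$ are written $\bar\rho_Q(\Gamma)$, $\gamma(S,\Gamma)$, $S(\Gamma)$ and $I(S,\Gamma)$. Our conventions lose no generality, since erasing loops and counting the two orientations of an edge separately cannot increase any of them.

## 4 Mixing Time for a Uniform Target

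When π is uniform, step 3 always accepts and $P=Q$.

**Theorem 4.1.** *For every prescription Γ, every $x\in S$ and $0<\epsilon\le|S|$, the mixing time of Q satisfies*
$$\tau_x(\epsilon)\le\rho\log\frac{|S|}\epsilon\le\frac{(2n)^{I+1}L^2\,\ell\,b}{|S|}\log\frac{|S|}\epsilon.$$
*The lazy version of Q satisfies these bounds multiplied by 2.*

The last bound is half of the one in [2, Theorem 4.1], so that bound holds both for Q and for its lazy version. In [2], negative eigenvalues are set aside by appealing to laziness. The next lemma shows that there are none. A reader interested only in the lazy chain may skip it.

**Lemma 4.2.** *The matrix Q is positive semidefinite.*

*Proof.* For $0<t\le1$, let $B_t$ be the symmetric matrix indexed by H with
$$B_t(u,v)=\frac1{2n}\,t^{(\mathbf 1_S(u)+\mathbf 1_S(v))/2}$$
for lattice neighbors u and v, and with all other entries zero. Its eigenvalues lie in $(-1,1)$, because $0\le B_t^k(u,v)\le\Pr(T_u>k)\to0$.

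Along a path ω with both ends in S, the entries of $B_t$ multiply to $(2n)^{-|\omega|}t^{s(\omega)-1}$. Put $h_t(x)=\mathbb E\,t^{V_x}$. Substituting $1/N=\int_0^1t^{N-1}dt$ into (1), where all terms are nonnegative, gives
$$q_{xy}=\int_0^1h_t(x)\,\big(\mathrm{Id}+2B_t+2B_t^2+\cdots\big)(x,y)\;h_t(y)\,dt.$$
The matrix in parentheses is symmetric with eigenvalues $(1+\lambda)/(1-\lambda)>0$, where λ ranges over the eigenvalues of $B_t$. So the integrand is a positive semidefinite matrix on S for every t. □

*Proof of Theorem 4.1.* Let $f:S\to\mathbb R$ have unweighted average $\bar f$. Cauchy–Schwarz along each canonical path, followed by the definition of ρ, gives
$$\begin{aligned}\sum_x(f(x)-\bar f)^2&=\frac1{2|S|}\sum_{x\ne y}(f(x)-f(y))^2\\&\le\frac1{2|S|}\sum_{x\ne y}|\gamma_{xy}|\sum_{(u,v)\in\gamma_{xy}}(f(u)-f(v))^2\\&\le\frac\rho2\sum_{u,v}q_{uv}(f(u)-f(v))^2.\end{aligned}\tag{4}$$
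Dividing by $|S|$ shows that $\|f\|^2\le\rho\,\mathcal E_Q(f)$ for centered f. Proposition 3.1 therefore applies to the lazy version with $R=2\rho$ and, by Lemma 4.2, to Q with $R=\rho$. Finally, use (3). □

As an illustration, we treat together the three product-shaped examples of [2, Corollaries 4.5, 4.7 and 4.8], using the same paths.

**Corollary 4.3.** *Let $S=A_1\times\dots\times A_n\subseteq H$, where each $A_i$ has at most r elements and consecutive elements differ by at most g. For $x\in S$ and $0<\epsilon\le1$, the mixing time of Q satisfies*
$$\tau_x(\epsilon)\le2^{g-1}n^{g+2}r^2L^2\big(n\log r+\log(1/\epsilon)\big).$$

*Proof.* Join two points by correcting their coordinates in order, moving monotonically through consecutive elements of each $A_i$. Then $\ell\le nr$ and $I\le g$. Consider an edge in direction i that separates j elements of $A_i$ from the rest. If $\gamma_{xy}$ uses it, the edge determines the coordinates of x after i and those of y before i. So it lies on $j(|A_i|-j)\,|S|/|A_i|\le r|S|/4$ paths. Apply Theorem 4.1 with $|S|\le r^n$. □

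## 5 Mixing Time for an Arbitrary Target

Let $\pi_{\min}$ and $\pi_{\max}$ be the extreme values of π, and put $a_\pi=\pi_{\min}/\pi_{\max}$. Inequality (2) carries the results of Section 4 from Q to P.

**Theorem 5.1.** *For every distribution $\pi>0$ on S, every prescription Γ, every $x\in S$ and $0<\epsilon\le1/\pi(x)$, the mixing time of DHR satisfies*
$$\tau_x(\epsilon)\le\frac\rho{a_\pi}\log\frac1{\pi(x)\epsilon}\le\frac{(2n)^{I+1}L^2\,\ell\,b}{a_\pi|S|}\log\frac1{\pi(x)\epsilon}.$$
*The lazy version of DHR satisfies these bounds multiplied by 2.*

*Proof.* We compare variances as in [4]. If f is centered with respect to π, then $\|f\|\le\|f-\bar f\|$. By (4) and (2),
$$\|f\|^2\le\pi_{\max}\sum_x(f(x)-\bar f)^2\le\frac{\pi_{\max}\,\rho}2\sum_{u,v}q_{uv}(f(u)-f(v))^2\le\frac\rho{a_\pi}\,\mathcal E_P(f).$$
Proposition 3.1 and (3) now give the result for the lazy version.

They give it for P as well once we know that P has nonnegative eigenvalues. Following [8, Section 3.4], take any $f:S\to\mathbb R$ and put $f_t(u)=f(u)\mathbf 1_{\{\pi(u)>t\}}$. Since (2) is an equality off the diagonal,
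$$\langle f,Pf\rangle\ge\sum_{u,v}q_{uv}\min\{\pi(u),\pi(v)\}f(u)f(v)=\int_0^1\sum_{u,v}q_{uv}f_t(u)f_t(v)\,dt.$$
The integrand is nonnegative by Lemma 4.2. □

Since $a_\pi\le1$, this implies both bounds of [2, Theorem 5.1], which have $a_\pi^2$ in place of $a_\pi$. For a Boltzmann target $\pi\propto e^{-\varphi/\theta}$ we have $1/a_\pi=\exp((\max\varphi-\min\varphi)/\theta)$, so the exponent in this factor is halved.

## 6 Conclusions

Cutting the Biwalk at the current point and at the candidate leaves a connecting path and two independent walks. This gives identity (1), and reversing the path proves the symmetry on which convergence of DHR rests. One term of the same identity gives the transition estimate needed for canonical paths, and summing all the terms shows that laziness is unnecessary. As in [2], convergence holds for every S and every $\pi>0$, while polynomial mixing bounds require suitable canonical paths and control of $a_\pi$.

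## References

[1] H. C. Andersen and P. Diaconis. Hit and run as a unifying device. *Journal de la Société Française de Statistique*, 148(4):5–28, 2007.

[2] S. Baumert, A. Ghate, S. Kiatsupaibul, Y. Shen, R. L. Smith and Z. B. Zabinsky. Discrete Hit-and-Run for sampling points from arbitrary distributions over subsets of integer hyperrectangles. *Operations Research*, 57(3):727–739, 2009. Statement numbers refer to the version of January 21, 2008.

[3] P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. *The Annals of Applied Probability*, 1(1):36–61, 1991.

[4] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, 46:1159–1194, 1987.

[5] G. F. Lawler and V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

[6] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. American Mathematical Society, 2017.

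[7] H. O. Mete, Y. Shen, Z. B. Zabinsky, S. Kiatsupaibul and R. L. Smith. Pattern discrete and mixed Hit-and-Run for global optimization. *Journal of Global Optimization*, 50:597–627, 2011.

[8] D. Rudolf and M. Ullrich. Positivity of hit-and-run and related algorithms. *Electronic Communications in Probability*, 18, 2013. arXiv:1212.4512.

[9] A. Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combinatorics, Probability and Computing*, 1:351–370, 1992.

[10] R. L. Smith. Efficient Monte Carlo procedures for generating points uniformly distributed over bounded regions. *Operations Research*, 32:1296–1308, 1984.
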